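\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\floatname{algorithm}{Mechanism}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\epsilon{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}

\title{Enforcing Traffic Diversity in Blockchains when Urgency is Private}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A blockchain that wants to keep part of each block for low-urgency traffic faces an obstacle: urgency is private, and anyone can ask for the reserved space. Tiered pricing fixes the share of each price-delay tier, but it does not control who fills it. We show that quotas on urgency itself can be enforced.

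For myopic users with unit-size transactions, we give a deterministic, prior-free, dominant-strategy auction that respects any nested system of positive caps on urgent traffic in every block. When the urgency classes are separated by a gap in how fast their values decay, the auction leaves no usable slot empty. It then obtains an explicit fraction $c$ of the welfare of a planner who obeys the same caps, sees all values and delays nobody. This fraction depends only on the gap and on the share open to the most urgent class. For two classes and large blocks it is exactly optimal, even among randomized Bayesian mechanisms. If a factor $\rho\to0$ separates the exponential decay rates of consecutive classes, the optimal loss in large blocks is $(1+o(1))\rho\ln(1/\rho)$ for all fixed nontrivial shares.

We also show that nested caps are the only submodular quota policies that a deterministic truthful mechanism can enforce. Finally, for bounded values and $k$ classes, we give a variant of EIP-1559 with at most $k+1$ tiers that meets the caps on average and approaches the ratio $c$, up to a small additive loss, under adversarial demand.
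\end{abstract}

\section{Introduction}

Blockchains carry traffic with very different time scales. An arbitrage may be worthless after a few blocks, while a payroll run or a rollup settlement keeps almost all of its value for hours. Under a single market price, such as the base fee of EIP-1559~\cite{eip1559}, a surge of the first kind of traffic can remove the second kind from the chain altogether.

Kiayias, Koutsoupias, Lazos and Panagiotakos~\cite{KKLP} proposed that a chain should be able to commit to a \emph{diversity policy}. Their motivating example is to give a fifth of the block space to transactions of low urgency. Their Tiered Pricing mechanism divides the block into tiers, with cheaper tiers subject to longer delays, and they prove that there are prices and delays at which every tier is full.

The motivating example, however, is a promise about \emph{who} is served. A full slow tier does not keep this promise. An urgent transaction that is valuable enough can lose nearly all of its value to the delay and still outbid every patient user. The protocol cannot simply refuse it, because only its sender knows how urgent it is. Longer delays would deter it, but they also harm the users for whom the space was reserved. This leaves three questions. Can a quota on private urgency be enforced at all? Which quotas can? How much welfare does the privacy of urgency cost?

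\medskip\noindent
{\bf Our Contributions.} We answer these questions in the setting of~\cite{KKLP}, where users are myopic, transactions have unit size, and a type is a whole function from delays to values. The designer sorts value functions into $k$ classes by how fast they decay, with class $1$ the most urgent. A \emph{nested policy} allows at most $Q_j\ge1$ of the $B$ slots of a block to go to the $j$ most urgent classes. A convex \emph{gap function} $\kappa$ measures how far apart the classes are. Roughly, a delay that leaves a transaction with a fraction $x$ of its value leaves more urgent classes with at most a fraction $\kappa(x)$. We call transactions that respect this gap \emph{separated}.

Our main result is an auction, the \emph{Screening Clock}. It is deterministic, truthful in dominant strategies, and uses no information about demand. In every block it respects all caps, and it rejects a separated transaction only if admitting it would break a cap (Theorem~\ref{thm:enforce}). Let $a=Q_1/B$ and let $c$ be the solution of
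\begin{equation}\label{eq:c}
(1-a)\,\kappa(c)=a\,(1-c).
\end{equation}
The welfare of the auction is at least $c$ times that of a planner who sees all types and serves the best feasible set of separated transactions with no delay (Theorem~\ref{thm:welfare}). The ratio does not depend on the size of the surge, the number of users or the number of classes. The protected classes also get a welfare guarantee of their own.

For instance, suppose that a fifth of the block is reserved and that patient values decay at least $100$ times more slowly than urgent ones. Then $c>0.97$. Even if the price of immediate service is $1000$ times her value, an admitted patient user loses at most $12\%$ of that value to delay.

We then show that these guarantees cannot be improved, in three senses.
\begin{itemize}
\item Among submodular quota policies, the nested ones are the only ones that a deterministic truthful mechanism can enforce (Theorem~\ref{thm:nested}).
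\item For two classes and large blocks, $c$ is the best possible ratio for every share $a$ and every gap function. This holds even for randomized mechanisms that know the demand distribution, are only Bayesian truthful, and meet the quota only in expectation (Theorem~\ref{thm:lower}).
\item For any number of classes with fixed nontrivial shares, if a factor $\rho\to0$ separates their exponential decay rates, the optimal loss in large blocks is $(1+o(1))\rho\ln(1/\rho)$ (Theorem~\ref{thm:exp}).
\end{itemize}

Like a second-price auction, the Screening Clock collects bids and relies on being run honestly. Our last result obtains similar guarantees from the machinery of EIP-1559, that is, posted prices together with tips when a block overflows. The mechanism has at most $k+1$ tiers and updates its prices from their loads alone. For bounded values and arbitrary arrivals, it meets every cap over every window of blocks up to an additive term independent of the window's length, and its welfare approaches the same ratio $c$ up to a small additive loss. It also fills the reserved space on average, provided that each block receives $B$ separated transactions of the most patient class (Theorem~\ref{thm:posted}).

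Both mechanisms rest on one idea: \emph{delays should be computed from prices}. Once a class has used up its quota, every further price cut comes with just enough delay to cancel the cut for that class. More patient users still gain from it.

\subsection{Related Work}

The closest work is~\cite{KKLP}, from which we take the model, the use of protocol-enforced delays and the goal of traffic diversity. Their formal policies count the transactions that do at least as well as with a given price-delay pair. Their positive result implements such policies in the steady state, with pairs that depend on the load. It gives no guarantee on the urgency of the admitted traffic (Observation~\ref{obs:tiers}) and no welfare bound. More recently, Guo~\cite{Guo} and Guo, Zhang and Zhu~\cite{GZZ} admit patient transactions below the base fee, using capacity that ordinary traffic leaves free. Their guarantee is that ordinary traffic is not displaced, so patient traffic is not promised a share. We know of no earlier fee mechanism that enforces a quota on private urgency.

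The incentive theory of transaction fees was developed by Roughgarden~\cite{Rou} and by Chung and Shi~\cite{CS}. We study user incentives only. Base fee dynamics are analyzed in~\cite{FMPS,LRMP}, and worst-case welfare guarantees for rules in the style of EIP-1559 appear in~\cite{ADM,BN,BEN}. Section~\ref{sec:posted} borrows two ideas from this literature: telescoping the logarithm of a fee to control the average load~\cite{LRMP}, and treating fees as dual variables~\cite{ADM}. In those papers the constrained resource is something that the protocol can measure.

Using an inferior good to target a benefit is a classical idea, due to Nichols and Zeckhauser~\cite{NZ} and Besley and Coate~\cite{BC}. Damaged goods and deliberate delays are studied as tools for revenue in~\cite{DM,Afeche,Yang}, and as tools for welfare by Tokarski~\cite{Tok}. These works optimize for a known population. Pai and Vohra~\cite{PV} study auctions that favor an observable group. Our auction admits bidders greedily and prices each winner by a run without her, a pattern familiar from Lehmann, O'Callaghan and Shoham~\cite{LOS}. Here the run produces a whole menu, and it has to make the reported class truthful as well.

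\section{Preliminaries}

A block has $B$ slots and each transaction needs one. As in~\cite{KKLP}, an admitted transaction takes its slot at once, but the protocol may postpone its effect by a delay $d\ge0$. We write $d=0$ for immediate service.

Transaction $i$ has a private \emph{value function} $v_i:[0,\infty)\to[0,\infty)$, which is continuous and non-increasing. Its \emph{face value} is $w_i=v_i(0)$. We choose the unit of currency so that $w_i\ge1$. Until Section~\ref{sec:posted} we assume no upper bound on face values. The utility of the transaction is $v_i(d)-p$ if it is admitted with delay $d$ at price $p$. The \emph{welfare} of an outcome is the sum of $v_i(d_i)$ over the admitted transactions.

A deterministic mechanism receives any finite list of reported value functions. It chooses which transactions to admit and gives each of them a delay and a non-negative price. Rejected transactions pay nothing and have utility $0$.

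\begin{definition}[Truthfulness]
A deterministic mechanism is \emph{truthful} if, whatever the others report, a true report maximizes a user's utility and makes it non-negative.
\end{definition}

Our welfare lower bounds hold for a wider class of mechanisms. Suppose that $n$ value functions are drawn independently from a distribution $F$. Consider a randomized mechanism with non-negative payments, which may depend on $n$ and $F$. It is \emph{Bayesian truthful} if the two conditions above hold in expectation over its coins and the other users' true types.

\begin{remark}\label{rem:reduced}
Average such a mechanism over the $n$ positions. Each type $v$ in the support of $F$ then receives a random outcome $\Delta_v$, which is a delay or a rejection, and makes an expected payment $p_v$. Let every value function equal $0$ at a rejection. For all $v,v'$ in the support,
\[
\expect{v(\Delta_v)}-p_v\ \ge\ \max\{0,\ \expect{v(\Delta_{v'})}-p_{v'}\}.
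\]
This is the steady-state model of~\cite{KKLP}, extended to allow lotteries.
\end{remark}

\section{Traffic Diversity with Private Urgency}

To state a quota on urgency, we need a notion of urgency that does not depend on the face value. The designer fixes \emph{reference curves} $g_1,\dots,g_k$. For $j<k$, the curve $g_j$ is continuous and strictly decreasing, with $g_j(0)=1$ and limit $0$. The last curve is $g_k\equiv1$. Each ratio $g_j/g_{j+1}$ is non-increasing, so earlier curves decay faster.

\begin{definition}[Urgency class]
The \emph{class} of a value function $v$ is the least $j$ for which $v/g_j$ is non-increasing. For a set $S$ of transactions, $S_{\le j}$ denotes its members of class at most $j$.
\end{definition}

Every value function has a class. Transactions on the two sides of a class boundary can be almost identical, so the welfare that can be preserved depends on the distance between the classes.

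\begin{definition}[Gap]
A \emph{gap function} is an increasing convex bijection $\kappa:[0,1]\to[0,1]$ with $\kappa(x)/x\to0$ as $x\to0$. A value function $v$ of class $j$ is \emph{separated} if $j=1$ or if
\[
g_{j-1}(d)\le\kappa\big(v(d)/v(0)\big)\qquad\text{for all }d\ge0.
\]
\end{definition}

Throughout, we fix a gap function with $g_{j-1}\le\kappa\circ g_j$ for $2\le j\le k$. Then $g_j$ is itself a separated value function of class $j$. Transactions that are not separated may take part in our mechanisms. They count toward the caps of their class, but we do not promise to serve them.

\begin{example}[Exponential classes]\label{ex:exp}
Let $\kappa(x)=x^{1/\rho}$ with $0<\rho<1$, and let $g_j(d)=e^{-r_jd}$, where $r_{j+1}\le\rho r_j$ and $r_{k-1}>r_k=0$. Put $r_0=\infty$. The function $we^{-rd}$ has class $j$ if $r_j\le r<r_{j-1}$, and it is separated if also $r\le\rho r_{j-1}$. Any function whose decay rate varies within $[r_j,\rho r_{j-1}]$ is likewise separated and of class $j$.
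\end{example}

\begin{definition}[Policy]
A \emph{quota policy} is a monotone submodular function $f:2^{[k]}\to\mathbb{Z}_{\ge0}$ with $f(\emptyset)=0$, $f([k])=B$ and $f(\{j\})\ge1$ for all $j$. A set of transactions is \emph{feasible} if, for every $J\subseteq[k]$, at most $f(J)$ of its members have their class in $J$. The policy is \emph{nested} if $f(J)=f(\{\max J\})$ for every non-empty $J$.
\end{definition}

Thus a nested policy is a list of caps $1\le Q_1\le\dots\le Q_k=B$, and $S$ is feasible when $|S_{\le j}|\le Q_j$ for all $j$. We call cap $j$ \emph{tight} if equality holds. Reserving a fifth of the block for low urgency is the case $k=2$, $Q_1=0.8B$.

\begin{definition}[Enforcement]
A mechanism \emph{enforces} a policy if, on every input, the admitted set is feasible and no rejected separated transaction can be added to it without breaking feasibility.
\end{definition}

In the case $k=2$, $Q_1=0.8B$, enforcement implies that patient transactions get at least a fifth of the block whenever that many separated ones arrive, however low their values are.

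Our benchmark $\OPT$ is the largest total face value of a feasible set of separated transactions. When all transactions are separated, this is the welfare of a planner who sees all types and obeys the policy. For a nested policy we write $a=Q_1/B$, and $c\in(0,1]$ denotes the unique solution of~\eqref{eq:c}.

\section{A Mechanism that Enforces Diversity}

We first explain why fixing the sizes of the tiers is insufficient, and then describe our auction. In this section and the next, the policy is nested.

\subsection{Full Tiers are not Enough}

In a steady state of Tiered Pricing, every tier is full in expectation, and consecutive tiers satisfy prescribed bounds on their price ratio and their delay ratio. These conditions do not refer to the types that fill the tiers.

\begin{observation}\label{obs:tiers}
Take any such steady state with positive prices, for a load that contains only class $1$. Multiply all values and prices by a constant large enough that the lowest price exceeds $2$. The result is again a steady state. Now add any number of transactions of class $k$ with face value at most $2$. None of them buys, so the state is still steady, and class $1$ holds the whole block.
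\end{observation}

\subsection{Screening Curves}

Let $\pi_1\ge\dots\ge\pi_k>0$. We think of $\pi_j$ as the lowest price meant for class $j$. The \emph{screening curve} of $\pi$ assigns a delay $D(p)$ to every price $p\ge\pi_k$. We set $D(p)=0$ for $p\ge\pi_1$. Then, for $j=1,\dots,k-1$ in turn, we define $D$ on $[\pi_{j+1},\pi_j]$ by
\begin{equation}\label{eq:curve}
\frac{g_j(D(p))}{p}=\frac{g_j(D(\pi_j))}{\pi_j}.
\end{equation}
The function $D$ is well defined, continuous and non-increasing. The delay $D(p)$ depends only on those $\pi_j$ that exceed $p$. We call the pair $(D(p),p)$ the \emph{offer at price $p$}, and we say that $v$ can \emph{afford} it if $v(D(p))\ge p$.

\begin{lemma}\label{lem:curve}
Let $v$ be a value function of class $j$.
\begin{enumerate}
\item[(a)] If $\pi_k\le p\le\pi_j$, then $v(D(p))/p\le v(D(\pi_j))/\pi_j$.
\item[(b)] For $l<k$, the function $p\mapsto g_l(D(p))/p$ is non-increasing on $[\pi_{l+1},\infty)$.
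\item[(c)] Let $v$ be separated, $P\ge\pi_1$ and $x\in[0,1]$. If $p\ge\max\{\pi_j,P\kappa(x)\}$, then $v(D(p))\ge x\,v(0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:curve}, on the segment $[\pi_{m+1},\pi_m]$ the quantity $v(D(p))/p$ is a positive constant times $(v/g_m)(D(p))$. If $m\ge j$, then $v/g_m$ is non-increasing, so this quantity does not increase as $p$ falls. This gives (a).

If $m\le l$, then $g_l/g_m$ is non-decreasing, so $g_l(D(p))/p$ does not decrease as $p$ falls along segment $m$. Above $\pi_1$ it equals $1/p$. This gives (b).

Part (c) is trivial if $p\ge\pi_1$. Otherwise $j\ge2$, and (b) with $l=j-1$ gives
\[
\kappa\big(v(D(p))/v(0)\big)\ge g_{j-1}(D(p))\ge p/\pi_1\ge\kappa(x).\qedhere
\]
\end{proof}

A user's \emph{favorite} in a compact set of offers is the one that maximizes her utility, with ties broken toward the higher price.

\begin{corollary}\label{cor:favorite}
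Suppose that a compact set of offers contains the offer at $\pi_j$. If a transaction of class $j$ can afford its favorite in this set, then the price of the favorite is at least $\pi_j$.
\end{corollary}

\begin{proof}
Let $u(p)=v(D(p))-p$. If $p<\pi_j$ and $u(p)\ge0$, then Lemma~\ref{lem:curve}(a) gives $u(\pi_j)\ge(\pi_j/p)\,u(p)\ge u(p)$. So the offer at $p$ is not the favorite.
\end{proof}

\subsection{The Screening Clock}

The auction (Mechanism~\ref{alg:clock}) builds a screening curve while it lowers a price clock. At first all classes are open and the delay is zero. A transaction of an open class is admitted as soon as it can afford the current offer. When cap $l$ becomes tight, all classes up to $l$ close, and $\pi_j$ records the price at which class $j$ closed. The clock then continues along~\eqref{eq:curve}.

The clock stops at a positive \emph{floor}. The floor is $1$ while class $1$ is open. Afterwards it is the largest $p\in(0,1]$ with $\pi_1\kappa(p)\le p$, which exists because $\kappa(p)/p\to0$.

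The run on all reports decides who is admitted. The terms for an admitted transaction come from a second run, from which that transaction is removed.

\begin{algorithm}[h]
\caption{The Screening Clock is parameterized by the reference curves, the gap function and the caps. It takes as input the set $I$ of transactions and their reported value functions.}
\label{alg:clock}
\begin{algorithmic}[1]
\Function{Clock}{$I$}
\State $W:=\emptyset$; $p:=\infty$; all classes are open
\While{class $k$ is open}
\State lower $p$, if necessary, until it reaches the floor or there is a \emph{candidate}, that is,
\Statex \hspace{4.5em} some $i\in I\setminus W$ of an open class with $v_i(D(p))\ge p$
\If{there is a candidate}
\State add the candidate of least index to $W$
\State close every open class $j$ for which some cap $l\ge j$ is tight, and set $\pi_j:=p$
\Else
\State close every open class $j$, and set $\pi_j:=p$
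\EndIf
\EndWhile
\State return $(W,\pi)$
\EndFunction
\Statex
\Function{ScreeningClock}{$I$}
\State $(W,\pi):=$ \Call{Clock}{$I$}; reject all transactions outside $W$ \Comment{The main run}
\For{$i\in W$}
\State $(W',\pi'):=$ \Call{Clock}{$I\setminus\{i\}$} \Comment{The run without $i$}
\State give $i$ her favorite offer on the screening curve of $\pi'$, among prices in $[\pi'_k,\pi'_1]$
\EndFor
\EndFunction
\end{algorithmic}
\end{algorithm}

By continuity, each iteration of the loop stops at a well-defined price. A run has at most $B$ iterations that admit a transaction and at most one that does not.

\section{The Screening Clock is Diverse}

We first compare the main run with the run without a given transaction. This yields truthfulness and enforcement. We then bound the value that each winner receives, in terms of both her own face value and that of any transaction she displaces.

Throughout, $W$, $\pi$ and $D$ refer to the main run, and $P=\pi_1$ is its \emph{express price}. When a transaction $i$ is fixed, $\pi'$ and $D'$ refer to the run without $i$. We repeatedly use one property of the clock: if it moves below a price $s$ with some class still open, then it has admitted every member of that class who can afford an offer at a price of at least $s$.

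\subsection{Truthfulness and Enforcement}

\begin{lemma}\label{lem:couple}
Let $i$ have class $j$. If $i\notin W$, the two runs are identical. If $i\in W$, the following hold.
\begin{enumerate}
\item[(a)] Consider the iteration in which the main run closes class $j$. Up to and including it, the two runs admit the same transactions other than $i$, at the same prices. Before it, they close the same classes. Hence $\pi'_1\le P$, $\pi'_j\le\pi_j$, and $D'=D$ on $[\pi_j,\infty)$.
\item[(b)] $D'(p)\le D(p)$ for all $p\ge\max\{\pi'_j,\pi_k\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A transaction that is never admitted has no effect on a run.

For (a), use induction on the iterations. Transaction $i$ counts only toward caps $l\ge j$. While class $j$ is open in the main run, none of these caps is tight in either run, and the other caps have equal counts in the two runs. So the runs have the same open classes, the same curve, the same floor and, apart from $i$, the same candidates.

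For (b), we may assume $p<\pi_j$, and then $j<k$. Apply Lemma~\ref{lem:curve}(a) to $g_j$ on the curve $D$, and Lemma~\ref{lem:curve}(b) on the curve $D'$:
\[
\frac{g_j(D(p))}{p}\le\frac{g_j(D(\pi_j))}{\pi_j}=\frac{g_j(D'(\pi_j))}{\pi_j}\le\frac{g_j(D'(p))}{p}.
\]
The claim follows because $g_j$ is strictly decreasing.
\end{proof}

\begin{theorem}\label{thm:enforce}
For every nested policy, the Screening Clock is truthful and enforces the policy.
\end{theorem}

\begin{proof}
Fix the reports of everyone except $i$. The menu $M=\{(D'(p),p):\pi'_k\le p\le\pi'_1\}$ does not depend on the report of $i$, and every report leads to rejection or to an offer in $M$. It suffices to show that a true report gives her a best outcome among these. Let $j$ be her class.

Suppose that she is admitted, at clock price $p\ge\pi_j$. By Lemma~\ref{lem:couple}(a), she can afford $(D'(p),p)$. This offer either belongs to $M$ or is worse than $(0,\pi'_1)\in M$. So her favorite in $M$, which she receives, has non-negative utility.

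Suppose that she is rejected. The two runs are identical, and she cannot afford any offer at a price above $\pi_j$. By continuity, $v_i(D(\pi_j))\le\pi_j$. By Lemma~\ref{lem:curve}(a), no cheaper offer gives her positive utility either. So rejection is a best outcome.

The set $W$ is feasible because only open classes are admitted. Finally, let $o$ be a rejected separated transaction, and suppose that no cap containing its class is tight. Then its class was closed at the floor $p$, when there were no candidates. The floor satisfies $p\le1$ and $P\kappa(p)\le p$. Lemma~\ref{lem:curve}(c) with $x=p$ gives $v_o(D(p))\ge p\,w_o\ge p$. So $o$ was a candidate, a contradiction.
\end{proof}

\subsection{The Value Delivered to a Winner}

For $i\in W$, let $p_i$ be her price and let $y_i=v_i(D'(p_i))$ be the value she receives. If her class is $j$, then Theorem~\ref{thm:enforce} and Corollary~\ref{cor:favorite} give
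\begin{equation}\label{eq:pay}
y_i\ge p_i\ge\pi'_j.
\end{equation}
Our bounds are expressed through the convex conjugate of $P\kappa$,
\[
U_P(w)=\max_{x\in[0,1]}\big(wx-P\kappa(x)\big).
\]

\begin{lemma}\label{lem:own}
Every separated winner $i$ has $y_i\ge U_P(w_i)$.
\end{lemma}

\begin{proof}
Fix $x\in[0,1]$ and let $q=P\kappa(x)$. Since $P\ge\pi'_1$, Lemma~\ref{lem:curve}(c) applies to $D'$. If $p_i\ge q$, it gives $y_i\ge xw_i$. If $p_i<q$, then $q>\pi'_j$, and it gives $v_i(D'(q))\ge xw_i$. The offer at $q$ is on her menu or is worse than $(0,\pi'_1)$. Hence $y_i\ge y_i-p_i\ge xw_i-q$.
\end{proof}

The next lemma is the main step. The clock does not admit transactions in order of face value, and the run without $i$ may follow a different curve from the main run. Even so, each winner pays enough to account for any transaction that could replace her.

\begin{lemma}\label{lem:swap}
Let $i\in W$, and let $o\notin W$ be separated. If $W-i+o$ is feasible, then $y_i\ge U_P(w_o)$.
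\end{lemma}

\begin{proof}
Let $j$ and $m$ be the classes of $i$ and $o$. By Theorem~\ref{thm:enforce}, some cap $l\ge m$ is tight in $W$. Take the least such $l$. Since $W-i+o$ is feasible, $j\le l$. Class $m$ was closed by a tight cap of index at least $l$, which closed all classes up to $l$. So every member of $W_{\le l}$ was admitted at a price of at least $\pi_m$.

By~\eqref{eq:pay}, it is enough to show that $\pi'_j\ge U_P(w_o)$. Suppose instead that some $x\in[0,1]$ satisfies
\[
s:=xw_o>\pi'_j+P\kappa(x).
\]
By Lemma~\ref{lem:curve}(c), in either run $o$ can afford the offer at $s$ if her class is open at that price. The main run rejects her, so $s\le\pi_m$.

Consider the run without $i$ at the moment when the clock moves below $s$. Class $j$ is still open, because $\pi'_j<s$. Let $A$ be the set admitted so far, and let $1,\dots,b$ be the closed classes, where $0\le b<j$. They were closed by tight caps, so $|A_{\le b}|=Q_b$, with $Q_0=0$.

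Let $Z=W_{\le l}-i+o$. This is a feasible set of $Q_l$ transactions of class at most $l$. We claim that $A$ contains every $e\in Z$ whose class exceeds $b$. The class of such an $e$ is open. If $e=o$, she can afford the offer at $s$. Otherwise the main run admitted $e$ at some price $p\ge\pi_m\ge s$. Lemma~\ref{lem:couple}(b) gives $D'(p)\le D(p)$, so $e$ can also afford the offer at $p$ in the run without $i$. This proves the claim, and therefore
\[
|A_{\le l}|\ge Q_b+|Z|-|Z_{\le b}|\ge Q_l.
\]
So cap $l$ is tight and class $j\le l$ is closed, a contradiction.
\end{proof}

The losses allowed by these two lemmas are proportional to $P$. They are offset by the transactions that pushed the express price so high.

\begin{lemma}\label{lem:express}
Either all transactions are admitted with no delay, or there is a set $E\subseteq W$ with $|E|\ge Q_1$ such that $y_i=w_i\ge P$ for all $i\in E$.
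\end{lemma}

\begin{proof}
Suppose that the main run closes class $1$ with no tight cap. Then it has reached the offer $(0,1)$ and admitted everyone. No cap can be tight in a run on fewer transactions, so all delays are zero.

Otherwise, let $l$ be the least cap that is tight when class $1$ closes, and let $E=W_{\le l}$. Then $|E|=Q_l\ge Q_1$. Each $i\in E$ could afford an offer with no delay at a price of at least $P$, so $w_i\ge P$.

Let $i\in E$ have class $j\le l$. By Lemma~\ref{lem:couple}(a), at the corresponding point of the run without $i$, all classes are open and cap $l$ is one short of tight. A cap of index below $j$ can later become tight only through an admission that also makes cap $l$ tight. So classes $1$ and $j$ close together in that run, and $\pi'_j=\pi'_1$. By~\eqref{eq:pay}, transaction $i$ is not delayed.
\end{proof}

\subsection{Welfare}

The feasible sets of a nested policy are the independent sets of a laminar matroid. We use Brualdi's exchange theorem~\cite{Bru}: for any two bases $W,O'$ of a matroid, there is a bijection $\sigma:O'\setminus W\to W\setminus O'$ such that $W-\sigma(o)+o$ is a basis for every $o\in O'\setminus W$.

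\begin{theorem}\label{thm:welfare}
For every nested policy and every input, the welfare of the Screening Clock is at least $c\cdot\OPT$.

Moreover, let $j<k$, and let $S$ be a set of separated transactions of classes above $j$ that fits in the space reserved for them, meaning that $|S_{\le l}|\le Q_l-Q_j$ for all $l>j$. Then the winners of classes above $j$ receive a total value of at least $\sum_{o\in S}U_P(w_o)$.
\end{theorem}

\begin{proof}
Let $O$ be any feasible set whose members outside $W$ are separated. By Theorem~\ref{thm:enforce}, $W$ is a basis of the matroid restricted to $W\cup O$. Extend $O$ to a basis $O'$ of this restriction, and note that $O'\setminus W=O\setminus W$. Take Brualdi's bijection and extend it by the identity on $O\cap W$. This gives an injection $\sigma:O\to W$. By Lemmas~\ref{lem:own} and~\ref{lem:swap},
\begin{equation}\label{eq:match}
y_{\sigma(o)}\ge U_P(w_o)\qquad\text{for every separated }o\in O.
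\end{equation}

For the second claim, take $O=S\cup W_{\le j}$, which is feasible. The map $\sigma$ fixes $W_{\le j}$, so it sends $S$ to winners of classes above $j$. Summing~\eqref{eq:match} over $S$ proves the claim.

For the first claim, let $O$ attain $\OPT$. We may assume that the set $E$ of Lemma~\ref{lem:express} exists. For $i\in W$, let $z_i=w_o$ if $i=\sigma(o)$, and let $z_i=0$ if $i$ is not in the image of $\sigma$. Taking $x=c$ in~\eqref{eq:match} gives
\[
y_i\ge cz_i-P\kappa(c)\qquad\text{for all }i\in W.
\]
Every rejected transaction has face value at most $P$, because above that price all classes are open and the delay is zero. Hence
\[
y_i=w_i\ge\max\{z_i,P\}\ge cz_i+(1-c)P\qquad\text{for all }i\in E.
\]
Since $|E|\ge Q_1$ and $|W\setminus E|\le B-Q_1$, we obtain
\[
\sum_{i\in W}y_i\ \ge\ c\cdot\OPT+P\big((1-c)Q_1-(B-Q_1)\kappa(c)\big).
\]
The last term is zero by~\eqref{eq:c}.
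\end{proof}

The second claim matters during a large surge, when total welfare says little about the poorer classes. In Example~\ref{ex:exp}, for $\rho w\le P$,
\begin{equation}\label{eq:U}
U_P(w)=(1-\rho)\,w\,(\rho w/P)^{\rho/(1-\rho)}.
\end{equation}
So the value guaranteed to the protected classes falls only as a small power of the express price when $\rho$ is small. The figures in the introduction are~\eqref{eq:c} and~\eqref{eq:U} with $a=0.8$ and $\rho=0.01$.

\section{Limits of Diverse Mechanisms}

We now show that no other quota policies can be enforced, and that the welfare loss of the Screening Clock is necessary.

\subsection{Only Nested Policies are Enforceable}

\begin{lemma}\label{lem:dominate}
Let $v,v'$ be value functions with $v'(d)>v(d)$ for all $d$. For every deterministic truthful mechanism that admits at most $B$ transactions, there is an input made of copies of $v$ and $v'$ on which $v$ is present but no copy of $v$ is admitted.
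\end{lemma}

\begin{proof}
Give each of $n$ users the type $v$ with probability $\theta=1/(2B)$ and the type $v'$ otherwise, independently. Fix the types of everyone except $i$. If $i$ is admitted with type $v$, then with type $v'$ she can get positive utility by reporting $v$. So she must also be admitted with type $v'$. It follows that
\[
\Pr[i\text{ is admitted and has type }v]\le\theta\Pr[i\text{ is admitted}].
\]
Summing over $i$, the expected number of admitted copies of $v$ is at most $\theta B=1/2$. For large $n$, a copy of $v$ is present with probability greater than $1/2$.
\end{proof}

\begin{theorem}\label{thm:nested}
A quota policy can be enforced by a deterministic truthful mechanism if and only if it is nested.
\end{theorem}

\begin{proof}
Nested policies are enforceable by Theorem~\ref{thm:enforce}. Conversely, let $f$ be enforceable and let $j<j'$. Apply Lemma~\ref{lem:dominate} to $v=g_j$ and $v'=2g_{j'}$. On the resulting input, the admitted set consists of at most $f(\{j'\})$ transactions of class $j'$, and a transaction of class $j$ cannot be added to it. Since $f(\{j\})\ge1$ and $f$ is monotone, this forces $f(\{j,j'\})=f(\{j'\})$. By submodularity, $j$ then adds nothing to any set that contains $j'$. Hence $f(J)=f(\{\max J\})$ for all non-empty $J$.
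\end{proof}

\begin{remark}
Lemma~\ref{lem:dominate} also explains why a gap is needed. No deterministic truthful mechanism can reserve a slot for a value function that stays below a constant multiple of $g_1$, even if that function is not of class $1$. The condition $\kappa(x)/x\to0$ ensures that such functions are not separated.
\end{remark}

\subsection{The Optimal Welfare Ratio}

Our lower bound uses three types. A flood of urgent transactions prevents any fast offer from being cheap. A few very poor patient transactions force the mechanism to make an offer that is almost free, and therefore very slow. The remaining patient transactions, which carry real value, then choose slow service.

\begin{theorem}\label{thm:lower}
Let $k=2$. Fix $g_1$, $\kappa$, a rational $a\in(0,1)$ and $\epsilon>0$. There are $\gamma>0$, an integer $N$ and a distribution $F$ on three separated value functions with the following property. Let $B$ be large with $Q_1=aB$ an integer, and let $n=NB$. Suppose that a Bayesian truthful mechanism admits, in expectation, at most $aB$ transactions of class $1$ and at least $(1-a-\gamma)B$ of class $2$. Then its expected welfare is at most $(c+\epsilon)\,\expect{\OPT}$. In particular, this holds for every Bayesian truthful mechanism that enforces the policy.
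\end{theorem}

\begin{proof}
Let $w>0$ be a subgradient of $\kappa$ at $c\in(0,1)$. Then $U:=U_1(w)=wc-\kappa(c)$ satisfies $0\le U<w$, and~\eqref{eq:c} gives
\begin{equation}\label{eq:tangent}
a+(1-a)U=c\,\big(a+(1-a)w\big).
\end{equation}
Let $\beta>0$ be small. Define $z\in(0,1)$ by $wz=U+\beta$, and let
\[
h(d)=\max\{\kappa^{-1}(g_1(d)),\,z\}.
\]
Set $\gamma=\beta^3$ and take $N\ge1+\beta^{-2}$. The distribution $F$ has the following types.
\begin{itemize}
\item The \emph{main} type $wh$, with $(1-a-\beta)B$ expected arrivals.
\item The \emph{poor} type, the constant function $\beta^2$, with $\beta B$ expected arrivals.
\item The \emph{urgent} type $g_1$, with the remaining $(N-1+a)B$ expected arrivals.
\end{itemize}
The first two types are separated and of class $2$. Multiplying all three by a constant makes the face values at least $1$ and does not affect the argument. We use the notation of Remark~\ref{rem:reduced}, and write $\Delta$ and $p$ for the outcome and the payment of the main type.

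The urgent type is admitted with probability at most $a/(N-1)\le\beta^2$, so its utility is at most $\beta^2$. It does not gain by reporting the main type, so
\[
\expect{g_1(\Delta)}-p\le\beta^2.
\]
At most $\gamma B$ transactions of class $2$ are rejected in expectation. So the poor type is admitted with probability at least $1-\beta^2$, and it pays at most $\beta^2$. The main type has value at least $wz$ at every delay and does not gain by reporting the poor type, so
\[
\expect{wh(\Delta)}-p\ge wz(1-\beta^2)-\beta^2.
\]
Subtracting the first inequality from the second,
\[
\expect{wh(\Delta)-g_1(\Delta)}\ge wz-(w+2)\beta^2.
\]

When $h(\Delta)\le z$, which includes rejection, the quantity inside the expectation is at most $wz$. When $h(\Delta)>z$, we have $g_1(\Delta)=\kappa(h(\Delta))$, so it is at most $U=wz-\beta$. Therefore $\Pr[h(\Delta)>z]\le(w+2)\beta$, and the main type receives expected value at most $wz+w(w+2)\beta=U+O(\beta)$.

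The expected welfare is thus at most $(a+(1-a)U+O(\beta))B$. By the law of large numbers, $\expect{\OPT}\ge(a+(1-a-\beta)w-o(1))B$ as $B\to\infty$. By~\eqref{eq:tangent}, the ratio is at most $c+\epsilon$ for small $\beta$ and large $B$.

Finally, if $n_2$ transactions of class $2$ arrive, an enforcing mechanism admits at least $\min\{n_2,(1-a)B\}$ of them. This has expectation $(1-a-o(1))B$, so such a mechanism meets the hypotheses for large $B$.
\end{proof}

The patient types in this proof eventually stop decaying. To first order, the same loss occurs when all discounting is exponential, as in the experiments of~\cite{KKLP}. It occurs for every nontrivial nested policy, and even if the mechanism may leave reserved slots empty.

\begin{theorem}\label{thm:exp}
Fix rational shares $0<a=a_1\le\dots\le a_k=1$ with $a<1$. Consider the classes of Example~\ref{ex:exp} with integer caps $Q_j=a_jB$.
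\begin{enumerate}
\item[(a)] On every input, the Screening Clock loses at most a fraction $\rho\ln\frac{e}{a\rho}$ of $\OPT$.
\item[(b)] For each small $\rho$ there are an integer $N$ and a distribution over separated exponential value functions, with only two decay rates, such that the following holds for $n=NB$ and all large $B$. Every Bayesian truthful mechanism that respects the caps in expectation loses at least a fraction $(1-o(1))\rho\ln(1/\rho)$ of $\expect{\OPT}$, where $o(1)$ tends to zero with $\rho$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}.

\section{Diversity with Posted Prices}\label{sec:posted}

We now use screening curves in a mechanism that does not ask for value functions. As in Ethereum, $B$ becomes the target size of a block and $2B$ is its hard limit.

Mechanism~\ref{alg:posted} differs from Tiered Pricing in three ways. It applies the EIP-1559 rule, in exponential form, to the \emph{differences} between consecutive prices, using cumulative loads. It computes the delays from the prices. It also adds one tier, at which separated transactions of the classes it serves keep at least a fraction $c$ of their value.

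\begin{algorithm}[h]
\caption{Screening Tiers is parameterized by a nested policy, a step size $\epsilon$ and a minimum increment $\delta$. Its state is $\lambda_1,\dots,\lambda_k$, all initially $\delta$. The steps below are run for each block.}
\label{alg:posted}
\begin{algorithmic}[1]
\State Set $\pi_j:=\lambda_j+\dots+\lambda_k$ for each $j$, and let $D$ be the screening curve of $\pi$.
\State Post the offers at the prices $\pi_1,\dots,\pi_k$ and $\max\{\pi_k,\pi_1\kappa(c)\}$ as tiers.
\State Each user may apply by naming a tier and a maximum tip.
\State If at most $2B$ users apply, admit them all with no tip. Otherwise admit the $2B$ with the highest maximum tips, and add the next highest maximum tip to each of their prices.
\State Let $X_j$ be the number of admitted transactions whose tier price is at least $\pi_j$.
\State Set $\lambda_j:=\max\big\{\delta,\ \lambda_j\exp\big(\epsilon(X_j-Q_j)/(2B)\big)\big\}$ for each $j$.
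\end{algorithmic}
\end{algorithm}

The tip that a user pays does not depend on her tier or on her own maximum tip. So the following is a dominant strategy for a myopic user $i$. She finds her favorite tier and its utility $u_i$, and if $u_i\ge0$ she applies for that tier with maximum tip $u_i$. We assume that users act in this way. The arrivals are otherwise arbitrary, and an adversary may choose them after seeing the posted tiers. Let $\OPT_t$ be the benchmark for the arrivals of block $t$.

\begin{theorem}\label{thm:posted}
Suppose that all face values lie in $[1,H]$. Let $0<\epsilon<1/2$, and choose $0<\delta\le\epsilon/k$ small enough that $kH\kappa(2\delta)\le\delta$. Put $R=(2B/\epsilon)\ln(2H/\delta)$. For every sequence of arrivals, Screening Tiers has the following properties.
\begin{enumerate}
\item[(a)] In any $T$ consecutive blocks, it admits at most $TQ_j+R$ transactions of class at most $j$.
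\item[(b)] If each of these blocks receives at least $B$ separated transactions of class $k$, it admits at least $TB-R$ transactions in them. At least $T(B-Q_j)-2R$ of these have class above $j$.
\item[(c)] Its welfare in the first $T$ blocks is at least $(1-2\epsilon)\,c\sum_{t=1}^T\OPT_t-\epsilon BT$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\eta=\epsilon/(2B)$ and $\zeta_j^t=\eta(X_j^t-Q_j)$, where superscripts denote blocks. Then $|\zeta_j^t|\le\epsilon$, so one update changes $\lambda_j$ by a factor of less than $2$. If $\lambda_j>H$, nobody pays $\pi_j$ or more, and $\lambda_j$ does not increase. Hence $\delta\le\lambda_j\le2H$ at all times.

\emph{Part (a).} By Corollary~\ref{cor:favorite}, every admitted transaction of class at most $j$ is counted in $X_j$. Also $\zeta_j^t\le\ln\lambda_j^{t+1}-\ln\lambda_j^t$. Summing over the window gives $\sum_t(X_j^t-Q_j)\le\eta^{-1}\ln(2H/\delta)=R$.

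\emph{Part (b).} We claim that $\lambda_k^{t+1}=\lambda_k^te^{\zeta_k^t}$ throughout the window. This is clear if $\lambda_k^t>2\delta$. Otherwise $\pi_k\le2\delta\le1$, and convexity gives
\[
\frac{\kappa(\pi_k)}{\pi_k}\le\frac{\kappa(2\delta)}{2\delta}\le\frac1{2kH}\le\frac1{\pi_1}.
\]
By Lemma~\ref{lem:curve}(c) with $x=\pi_k$, every separated transaction of class $k$ can afford the last tier. So $X_k^t\ge B$ and $\zeta_k^t\ge0$, which proves the claim. Summing logarithms now gives $\sum_t(X_k^t-B)\ge-R$. The second statement follows by subtracting (a).

\emph{Part (c).} Fix a block, and let $O$ attain its benchmark. Place the members of $O$ in slots $1,2,\dots$ in order of class. Let $j(s)$ be the least $j$ with $Q_j\ge s$. Since $O$ is feasible, the transaction in slot $s$ has class at least $j(s)$. Write $w_s$ for its face value and $u_s^+$ for the positive part of its utility from its favorite tier. For an empty slot $s\le B$, set both to zero.

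For $s\le Q_1$, the first tier gives
\[
u_s^++\pi_1\ge\max\{w_s,\pi_1\}\ge cw_s+(1-c)\pi_1.
\]
For $s>Q_1$, one of the tiers has price $\max\{\pi_{j(s)},\pi_1\kappa(c)\}$. By Lemma~\ref{lem:curve}(c), it delivers value at least $cw_s$, so
\[
u_s^++\pi_{j(s)}\ge cw_s-\pi_1\kappa(c).
\]
Sum these inequalities over $s=1,\dots,B$. The terms in $\pi_1$ on the right cancel by~\eqref{eq:c}, and $\sum_s\pi_{j(s)}=\sum_j\lambda_jQ_j$. Writing $S_t$ for the value of $\sum_su_s^+$ in block $t$, we get
\begin{equation}\label{eq:dual}
S_t+\sum_j\lambda_j^tQ_j\ge c\cdot\OPT_t.
\end{equation}

The welfare of the block is the sum, over admitted transactions, of $u_i$ plus the tier price. The mechanism admits the largest non-negative utilities, up to $2B$ of them, so these utilities add up to at least $S_t$. A tier price $p$ is at least $\sum_{j:\pi_j\le p}\lambda_j$, so the tier prices add up to at least $\sum_j\lambda_j^tX_j^t$. Hence
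\begin{equation}\label{eq:primal}
\text{welfare of block }t\ \ge\ S_t+\sum_j\lambda_j^tX_j^t.
\end{equation}

It remains to compare $X_j$ with $Q_j$ under the weights $\lambda_j$. Since $\lambda_j^te^{\zeta_j^t}\ge\delta(1-\eta Q_j)$, we have $\lambda_j^{t+1}\le\lambda_j^te^{\zeta_j^t}+\delta\eta Q_j$. For $|\zeta|\le\epsilon$ we have $e^\zeta-1\le\zeta+\zeta^2\le\zeta+\epsilon|\zeta|$. Therefore
\[
\lambda_j^{t+1}-\lambda_j^t\le\eta\Big(\lambda_j^t\big((1+\epsilon)X_j^t-(1-\epsilon)Q_j\big)+\delta Q_j\Big).
\]
Over $t=1,\dots,T$, the left side sums to $\lambda_j^{T+1}-\delta\ge0$. Rearranging,
\[
\sum_t\lambda_j^tX_j^t\ge(1-2\epsilon)\sum_t\lambda_j^tQ_j-\delta Q_jT.
\]
Sum over $j$ and use $\delta\sum_jQ_j\le\epsilon B$. Together with~\eqref{eq:dual}, \eqref{eq:primal} and $S_t\ge0$, this proves (c).
\end{proof}

In Example~\ref{ex:exp} with $\rho\le1/2$, one can take $\delta=\min\{\epsilon/k,\,1/(4kH)\}$. Then $R=O\big((B/\epsilon)\log(kH/\epsilon)\big)$. However long a surge lasts, it can exceed its quota by only a logarithmic number of blocks' worth of space, for fixed $\epsilon$.

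Our results do not cover strategic block producers or users who time their submissions. For three or more classes, Theorem~\ref{thm:exp} determines the optimal loss only to first order. The exact ratio for each such policy remains open.

\appendix

\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:exp}}]
\emph{Part (a).} Let $y=\rho\ln\frac{e}{a\rho}$, so that $y\ge\rho$. We may assume $y<1$. Then
\[
(1-a)(1-y)^{1/\rho}\le e^{-y/\rho}=a\rho/e\le ay.
\]
The left side of~\eqref{eq:c} increases in $c$ and the right side decreases, so $c\ge1-y$. Now apply Theorem~\ref{thm:welfare}.

\emph{Part (b).} Let $j$ be the last index with $a_j=a$, and let $b=a_{j+1}-a>0$. Put
\[
L=\ln(1/\rho),\qquad \overline w=L^2,\qquad \underline w=\rho\overline w,\qquad h=g_j^{\rho},
\]
and take $N\ge1+1/\rho$. There are $bB$ expected arrivals of \emph{patient} types $wh$, where $w$ has density $1/(wL)$ on $[\underline w,\overline w]$. These types are separated and have class $j+1$, because $r_{j+1}\le\rho r_j$. All other arrivals have the \emph{urgent} type $g_j$. As before, a common rescaling makes all face values at least $1$.

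Let $\Delta_w$ and $p_w$ be the outcome and the payment of the type $wh$, as in Remark~\ref{rem:reduced}. Put $x(w)=\expect{h(\Delta_w)}$ and $u(w)=wx(w)-p_w$. For $w<w'$, truthfulness gives
\[
(w'-w)\,x(w)\le u(w')-u(w)\le(w'-w)\,x(w').
\]
As in~\cite{Mye}, it follows that $x$ is monotone and that
\[
\int_{\underline w}^{\overline w}x(w)\,dw=u(\overline w)-u(\underline w)\le u(\overline w).
\]
The expected value delivered to a patient transaction is $\int wx(w)/(wL)\,dw$, which is therefore at most $u(\overline w)/L$.

Cap $j$ holds in expectation, so the urgent type is admitted with probability at most $a/(N-1)\le\rho$, and its utility is at most $\rho$. It does not gain by reporting $\overline wh$. Since $g_j=\kappa\circ h$, this gives $p_{\overline w}\ge\expect{\kappa(h(\Delta_{\overline w}))}-\rho$. Hence $u(\overline w)\le U_1(\overline w)+\rho$, and the expected welfare is at most
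\[
\Big(a+\frac bL\big(U_1(\overline w)+\rho\big)\Big)B.
\]

The planner can serve $aB$ urgent transactions and up to $bB$ patient ones. As $B\to\infty$, the expected value of this solution divided by $B$ tends to $a+b(\overline w-\underline w)/L$. So, up to a term that vanishes as $B\to\infty$, the fraction lost is at least
\[
\frac{b\,\big(\overline w-\underline w-U_1(\overline w)-\rho\big)}{aL+b(\overline w-\underline w)}.
\]
For small $\rho$ we have $\rho\overline w\le1$, and~\eqref{eq:U} gives
\[
U_1(\overline w)=(1-\rho)\,\overline w\exp\Big(-\frac{\rho\,(L-2\ln L)}{1-\rho}\Big)=\overline w\,\big(1-(1+o(1))\rho L\big).
\]
The numerator is thus $(1+o(1))\,b\,\overline w\rho L$ and the denominator is $(1+o(1))\,b\,\overline w$. Taking $B$ large for each $\rho$ completes the proof.
\end{proof}

\end{document}
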